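# Difference-based Variance Estimation with Efficient Error Quantiles in Nonparametric Regression with Repeated Measurement Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequencing estimator of Dai, Ma, Tong and Zhu (2015) estimates the residual variance efficiently at each fixed confidence level $1-\alpha$. With Student $t$ errors, this fails once $\alpha$ falls below a negative power of the sample size $N$. We propose a truncated difference-based estimator that is efficient over a nearly exponential range of levels. Suppose that the errors are i.i.d. with $0<\mathrm{Var}(\varepsilon^2)<\infty$ and that the mean is Hölder with exponent $s>1/4$. For any prescribed $t_N=o(N)$, the error quantiles of one estimator are asymptotic to the efficient normal values, uniformly over $e^{-t_N}\le\alpha\le1/2$. For a Lipschitz mean, an equally spaced design and a suitable bandwidth, the same estimator has mean squared error at most $\mathrm{Var}(\varepsilon^2)/N+O(N^{-8/5})$, whereas the second term for the sequencing estimator has order $N^{-3/2}$. We also determine how much smoothness a given level requires. For normal errors on an equally spaced design, and $\alpha\to0$ with $\log(1/\alpha)=o(N)$, efficiency over a Hölder ball with $0<s\le 1$ is possible if and only if $\log(1/\alpha)/N^{1-4s}\to\infty$.

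KEY WORDS: Difference-based estimator; Heavy tails; Moderate deviations; Nonparametric regression; Repeated measurements; Residual variance.

## 1 Introduction

Suppose that $m$ responses are recorded at each design point $x_i=i/n$,

$$Y_{ij}=f(x_i)+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \tag{1}$$

The mean function $f$ is unknown, and the errors are i.i.d. with mean zero and variance $\sigma^2$. The target is $\sigma^2$. We keep $m$ fixed and write $N=nm$ and $V=\mathrm{Var}(\varepsilon^2)$.

Difference-based estimators remove $f$ by comparing nearby responses (Rice 1984, Gasser, Sroka & Jennen-Steinmetz 1986, Hall, Kay & Titterington 1990). For $m=1$, the efficient variance $V/N$ is reached by the residual-based estimator of Hall & Marron (1990), the covariate-matched U-statistic of Müller, Schick & Wefelmeyer (2003) and the least squares estimator of Tong & Wang (2005). Dai, Ma, Tong & Zhu (2015) introduced the sequencing estimator $\hat\sigma_3^2$ for general $m$. When $f''$ is bounded and $E|\varepsilon|^{4+2\delta}<\infty$ for some $\delta>0$, they proved for suitable bandwidths that

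$$\sqrt N(\hat\sigma_3^2-\sigma^2)\xrightarrow{\mathcal D}N(0,V), \tag{2}$$

and that $V$ is the efficiency bound. At the optimal bandwidth they obtained the mean squared error (MSE)

$$\mathrm{MSE}(\hat\sigma^2_3)=\frac VN+\frac{9\sqrt7}{28}\,\sigma^2V^{1/2}N^{-3/2}+o(N^{-3/2}). \tag{3}$$

Dai, Tong & Zhu (2017) and Wang & Yu (2017) later refined the choice of differences. Rates for rough mean functions are studied by Wang, Brown, Cai & Levine (2008) for fixed designs. For random designs they are studied by Shen, Gao, Witten & Han (2020), Aronow & Lopatto (2026) and Dobriban, Mukherjee, Robins & Wang (2026).

These works focus on limit laws and expected losses. We study the error quantile of an estimator $\tilde\sigma^2$ and compare it with its efficient value:

$$q_\alpha(\tilde\sigma^2)=\inf\{u\ge0:P(|\tilde\sigma^2-\sigma^2|>u)\le\alpha\},\qquad q^*_\alpha=z_{\alpha/2}\sqrt{V/N}.$$

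Here $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$. By (2), $q_\alpha(\hat\sigma_3^2)/q_\alpha^*\to1$ for fixed $\alpha$. Simultaneous inference requires levels that shrink with $N$, and there the conclusion can fail badly. With $t_\nu$ errors, $q_\alpha(\hat\sigma^2_3)\ge1$ at a level of order $N^{-\nu/2}$, although $q_\alpha^*$ has order $(\log N/N)^{1/2}$.

The closest work on small $\alpha$ concerns i.i.d. samples.

- Catoni (2012) and Lee & Valiant (2022) obtain the sharp Gaussian constant for a mean, with estimators tuned to $\alpha$. Catoni also estimates a variance, given a bound on the kurtosis.
- Devroye, Lerasle, Lugosi & Oliveira (2016) obtain that constant with one estimator for $\log(1/\alpha)=o(N^{2/3})$. They assume bounded kurtosis, which for squared errors means eight moments.
- Minsker (2023a, 2023b) obtains it on ranges of levels with modified medians of means. For squared errors, his conditions require more than four moments.

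These results do not involve an unknown regression function, and they do not address the second-order term in (3).

We show that one estimator improves on both (2) and (3), using only four moments and no known bound on them. For a Hölder mean with exponent above $1/4$, it satisfies $q_\alpha/q_\alpha^*\to1$ uniformly over $e^{-t_N}\le\alpha\le1/2$, for any prescribed $t_N=o(N)$. For a Lipschitz mean and a suitable bandwidth, its MSE is at the same time at most $V/N+O(N^{-8/5})$. That second-order rate is known for quadratic estimators, and higher-order kernels do better for smoother means (Hall & Marron 1990). The new point is that it can be kept together with efficient quantiles. For normal errors, we also locate the boundary between the levels at which a given smoothness permits efficiency and those at which it does not.

Several ingredients are borrowed. Before truncation, our statistic is a covariate-matched U-statistic in the sense of Müller et al. (2003). Ke, Minsker, Ren, Sun & Zhou (2019) use truncated pairwise differences to estimate covariances. Our comparison of many thresholds is in the spirit of Lepski's method, as is the construction of Devroye et al. (2016). The lower bounds use changes of measure of the kind found in Bahadur (1960) and Ermakov (2004), and randomized mean functions as in Wang et al. (2008).

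Section 2 defines the estimator and gives its properties. Section 3 contains the lower bounds, Section 4 treats unbalanced designs, and Section 5 concludes. The theorems are proved in the Appendices.

## 2 Main Results

### 2.1 Penalized Truncation Method

As in the sequencing method, list the observations in order of their design points as $Z_l=f_l+\varepsilon_l$, $l=1,\ldots,N$. Let $W=(w_{jl})$ be a nonrandom symmetric matrix with nonnegative entries, zero diagonal and unit row sums. For an array $h=(h_{jl})$, put

$$\langle h\rangle=\frac1N\sum_{j,l}w_{jl}h_{jl}.$$

Let $D_{jl}=(Z_j-Z_l)^2/2$, and define

$$R(M)=\langle D\wedge M\rangle,\qquad R=R(\infty),\qquad B=\langle (f_j-f_l)^2/2\rangle,\qquad \omega=\max_{j,l}w_{jl}.$$

Then $E(R)=\sigma^2+B$. Given $c>0$ and a smallest threshold $A=A_N$, our estimator is

$$\hat\sigma^2_{\rm T}=\min_{A\le M\le\infty}\Big\{R(M)+\frac cM\Big\}. \tag{4}$$

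It is nonnegative and does not involve $\alpha$. Since $R(M)$ is piecewise linear, (4) can be computed after sorting the $D_{jl}$ with $w_{jl}>0$.

Under four moments, truncation at $M$ lowers the expectation by $o(1/M)$, which is less than the penalty. A finite threshold is therefore selected only for unusual samples. On the other hand, $\hat\sigma^2_{\rm T}\le R(M)+c/M$ for every $M\ge A$, so the estimator inherits the light upper tails of all the truncated averages.

Our main choice of $W$ is the *block weights* with bandwidth $b\ge2$. Cut the sequence into consecutive blocks with lengths between $b$ and $2b$. Set $w_{jl}=1/(k-1)$ for distinct $j,l$ in a common block of length $k$, and $w_{jl}=0$ otherwise.

For $0<s\le1$, let $\mathcal H(s,L)$ be the class of functions with $|f|\le L$ and $|f(x)-f(y)|\le L|x-y|^s$. On this class the block weights satisfy

$$\omega\le\frac1{b-1},\qquad B\le\frac{L^2}2\Big(\frac{2b+m}N\Big)^{2s}. \tag{5}$$

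We use the following conditions.

- **(C1)** $E(\varepsilon^4)<\infty$ and $V>0$.
- **(C2)** $c>0$ is fixed, $A\to\infty$ and $A\le N^{1/4}$.
- **(C3)** $f$ is bounded, $\omega\to0$ and $B\to0$.

The error law and $f$ may change with $N$. In that case, (C1) means that $\varepsilon^4$ is uniformly integrable and $V$ is bounded away from zero, and the bound on $f$ must not depend on $N$. The results are therefore uniform over classes on which the conditions hold uniformly.

### 2.2 Mean Squared Error

**Theorem 1.** *Assume (C1) and (C2), and let $f$ be bounded. Then $P(\hat\sigma^2_{\rm T}=R)\to1$ and*

$$\mathrm{MSE}(\hat\sigma_{\rm T}^2)\le\frac VN+\frac{2\sigma^4\omega}N+\frac{8\sigma^2B}N+B^2+O\{N^{-7/4}(\log N)^{3/2}\}. \tag{6}$$

*In particular, if $f\in\mathcal H(s,L)$ with $1/4<s\le1$, then block weights with $b\asymp N^{(4s-1)/(4s+1)}$ give*

$$\mathrm{MSE}(\hat\sigma_{\rm T}^2)\le V/N+O(N^{-8s/(4s+1)}).$$

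A function with bounded second derivative is Lipschitz. In the setting of (3), the choice $b\asymp N^{3/5}$ therefore gives a smaller MSE than the optimally tuned sequencing estimator, for all large $N$.

Under four moments, a direct bound on the squared truncation bias gives only $o(1/N)$. The proof of (6) shows instead that the variance saved by truncation pays for this bias.

### 2.3 Asymptotic Normality and Efficient Quantiles

**Theorem 2.** *Assume (C1)–(C3), and let $S=\sqrt{N/V}\,(\hat\sigma^2_{\rm T}-\sigma^2-B)$.*

*(i) $S\xrightarrow{\mathcal D}N(0,1)$.*

*(ii) If $x\to\infty$ and $x=O(\sqrt N/A)$, then for either sign*

$$\log P(\pm S>x)=-\{1+o(1)\}x^2/2.$$

*(iii) For every $p>0$, $E|S|^p$ converges to the $p$th absolute moment of $N(0,1)$.*

For confidence intervals, we estimate $V$ by

$$\hat V=\max\{0,\ 2\langle(D\wedge A)^2\rangle-4R(A)^2\}.$$

The next theorem is our main result.

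**Theorem 3.** *Assume (C1)–(C3). Uniformly over $\exp(-N/A^2)\le\alpha\le1/2$,*

$$|q_\alpha(\hat\sigma^2_{\rm T})-q^*_\alpha|\le B+o(q_\alpha^*). \tag{7}$$

*If also $B=o(N^{-1/2})$, then*

$$\sup_{\exp(-N/A^2)\le\alpha\le1/2}\left|\frac{q_\alpha(\hat\sigma^2_{\rm T})}{z_{\alpha/2}\sqrt{V/N}}-1\right|\to0. \tag{8}$$

*In this case, for each fixed $\eta>0$ and all large $N$, the interval $\hat\sigma^2_{\rm T}\pm(1+\eta)z_{\alpha/2}(\hat V/N)^{1/2}$ has coverage at least $1-\alpha$ for every $\alpha$ in the same range.*

Given $t_N=o(N)$, the choice $A=\min\{N^{1/4},(N/t_N)^{1/2}\}$ covers all of $e^{-t_N}\le\alpha\le1/2$. By (5), the condition $B=o(N^{-1/2})$ holds for the bandwidth in Theorem 1. It also holds for $b=\lceil\log N\rceil$ and every $s>1/4$, so (8) does not require knowledge of $s$.

For rougher means, (7) still gives efficiency at the levels where $B=o(q_\alpha^*)$. Higher confidence thus needs less smoothness.

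### 2.4 Truncated Sample Variance Method

When $m\ge2$, the repeated measurements allow us to drop all conditions on $f$. Take the $m$ observations at each design point as one block, and denote the resulting estimator (4) by $\hat\sigma^2_{\rm W}$. For these weights, $R$ is the sample variance estimator of Dai et al. (2015).

**Theorem 4.** *Let $m\ge2$, assume (C1) and (C2), and let $f$ be arbitrary. Put $V_1=V+2\sigma^4/(m-1)$. Uniformly over $\exp(-N/A^2)\le\alpha\le1/2$,*

$$q_\alpha(\hat\sigma^2_{\rm W})=\{1+o(1)\}z_{\alpha/2}\sqrt{V_1/N}.$$

## 3 Optimal Bounds for Estimating $\sigma^2$

For fixed $\alpha$, the benchmark $q_\alpha^*$ comes from the usual efficiency bound. The next theorem shows that it remains a lower bound as $\alpha\to0$. It also shows that the range of levels must be restricted in advance, and that quadratic estimators cannot satisfy (8) in general.

**Theorem 5.** *Let $P$ be a fixed error law satisfying (C1).*

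*(i) Fix $f$ and $\rho\in(0,1)$. Consider the models $Z_l=f_l+\xi_l$, where the $\xi_l$ are i.i.d. with a law $Q$ satisfying $|dQ/dP-1|\le\rho$. The mean of $Q$ is absorbed into the mean function. If $\alpha\to0$ and $\log(1/\alpha)=o(N)$, then every sequence of estimators, even one tuned to $\alpha$, satisfies*

$$\liminf_{N\to\infty}\ \sup_Q\ q_\alpha(\tilde\sigma^2)/q_\alpha^*\ge1.$$

*(ii) Suppose that $E\exp(\lambda\varepsilon^2)=\infty$ under $P$ for every $\lambda>0$. Let $\tilde\sigma^2$ be consistent for every constant $f$ and every fixed error law satisfying (C1). Then there are levels with $\log(1/\alpha_N)=o(N)$ such that, under $P$ and $f=0$, we have $q_{\alpha_N}(\tilde\sigma^2)\ge1$ for all large $N$.*

*(iii) Let $P$ be the $t_\nu$ law with $\nu>4$. Let $\tilde\sigma^2=Z^T\Gamma Z/\mathrm{tr}(\Gamma)$, where $\Gamma$ is nonrandom and has nonzero trace. For every $f$, we have $q_\alpha(\tilde\sigma^2)\ge1$ whenever $\alpha<P(|\varepsilon|>\sqrt{2N})$. This probability has order $N^{-\nu/2}$.*

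For small $\rho$, condition (C1) holds uniformly on the neighborhood in (i). Hence $\hat\sigma^2_{\rm T}$ attains that bound under the conditions of (8). Part (iii) applies to both the sequencing and the sample variance estimators.

We next determine the smoothness that efficiency requires. Let the errors in (1) be normal, and define

$$e_N(\alpha)=\inf_{\tilde\sigma^2}\ \sup_{f\in\mathcal H(s,L),\ 1/2\le\sigma^2\le2}\ q_\alpha(\tilde\sigma^2)/q_\alpha^*.$$

**Theorem 6.** *Let the errors be normal, and fix $0<s\le1$ and $L>0$. Suppose that $t=\log(1/\alpha)\to\infty$ and $t=o(N)$.*

*(i) $e_N(\alpha)\to1$ if and only if $t/N^{1-4s}\to\infty$.*

*(ii) If $m\ge2$ and $t/N^{1-4s}\to0$, then $e_N(\alpha)\to\{m/(m-1)\}^{1/2}$.*

*(iii) Let $m\ge2$. Suppose that $\tilde\sigma^2-\sigma^2=O_p(N^{-1/2})$ uniformly over all functions $f$ and all $\sigma^2\in[1/2,2]$. Then, at $f=0$ and $\sigma^2=1$,*

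$$\liminf_{N\to\infty} q_\alpha(\tilde\sigma^2)/q_\alpha^*\ge\{m/(m-1)\}^{1/2}.$$

The limits in (i) and (ii) are attained by $\hat\sigma^2_{\rm T}$ and $\hat\sigma^2_{\rm W}$, respectively. In this minimax sense, the variation between design points can be used in full when $t\gg N^{1-4s}$. It contributes nothing to first order when $t\ll N^{1-4s}$.

Part (iii) shows that the choice between the two methods cannot be avoided. Uniform root-$N$ consistency over arbitrary means rules out efficiency at these levels, even at a constant mean.

## 4 Nonparametric Regression with Unbalanced Repeated Measurements

Now let $0\le x_1\le\cdots\le x_n\le1$ be arbitrary, with $m_i\ge1$ observations at $x_i$ and $N=\sum m_i\to\infty$. The proofs of (6) and of Theorems 2 and 3 use the design only through $B$.

**Corollary 1.** *Assume (C1) and (C2), and use block weights with $b=\lceil\log N\rceil$. Suppose that $f\in\mathcal H(s,L)$ with $s>1/4$, or that $f$ is a fixed function of bounded variation. Then (8) and the coverage statement of Theorem 3 hold for every sequence of such designs.*

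*Proof.* Let $o_k$ be the oscillation of $f$ over the design points of block $k$. Then $B\le(b/N)\sum_ko_k^2$. There are at most $N/b$ blocks, and they span intervals with disjoint interiors.

In the Hölder case, concavity gives $B\le L^2(b/N)^{\min(2s,1)}$. In the other case, $\sum_k o_k$ is at most the total variation of $f$, so $B=O(b/N)$. In both cases $B=o(N^{-1/2})$, and Theorem 3 applies. ∎

## 5 Conclusion

Penalized truncation extends the efficiency of difference-based estimation from fixed confidence levels to any prescribed range $\log(1/\alpha)\le t_N=o(N)$. It needs four error moments and a mean of Hölder smoothness above $1/4$. In the setting of Dai et al. (2015), it also improves the second-order MSE of the sequencing estimator.

The results are asymptotic. Their uniformity in the error law rests on uniform integrability of $\varepsilon^4$, and we do not claim it under a kurtosis bound alone. The estimator is not scale equivariant, because $c$ and $A$ carry units. The theorems hold for every choice satisfying (C2), and we have not studied finite-sample tuning.

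## Appendix 1: Proof of Theorem 1

Throughout the Appendices, $T=\hat\sigma^2_{\rm T}$, and $C$ denotes a constant that does not depend on $N$. Put $D^0_{jl}=(\varepsilon_j-\varepsilon_l)^2/2$. Let $\tau(M)$ be the supremum, over $N$ and $j\ne l$, of

$$E[D_{jl}^2\,1\{D_{jl}>M\}]\quad\text{and}\quad E[(D^0_{jl})^2\,1\{D^0_{jl}>M\}].$$

By (C1) and the boundedness of $f$, $\tau(M)\downarrow0$ as $M\to\infty$. We need two lemmas.

**Lemma 1.** *For any $\eta,K,\kappa>0$ there is $v=v(\eta,K,\kappa)>0$ with the following property. Let $r>0$, and let $h_{jl}=h_{lj}$ be functions of $(\varepsilon_j,\varepsilon_l)$ with $|h_{jl}|\le K/r$ and $\langle Eh^2\rangle\le v$. Then*

$$P(|\langle h\rangle-E\langle h\rangle|>\eta r)\le2\exp(-\kappa Nr^2).$$

*Proof.* Finner's (1992) inequality states that $E\prod_eF_e^{w_e}\le\prod_e(EF_e)^{w_e}$ for nonnegative functions $F_e$ of independent variables. It requires that, for each variable, the weights $w_e\ge0$ of the functions depending on it sum to at most one. This holds for the pairs $e=\{j,l\}$, since $W$ has unit row sums.

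For $u=\pm\lambda r$ with $\lambda>0$,

$$\log Ee^{u(h_{jl}-Eh_{jl})}\le E(e^{uh_{jl}}-1-uh_{jl})\le\tfrac12\lambda^2r^2e^{\lambda K}Eh_{jl}^2.$$

Also $\sum_{j<l}w_{jl}h_{jl}=N\langle h\rangle/2$. The inequalities of Finner and Markov therefore bound the probability by

$$2\exp\{-\tfrac12Nr^2(\lambda\eta-\tfrac12\lambda^2e^{\lambda K}v)\}.$$

Take $\lambda=4\kappa/\eta$ and $v=4\kappa\lambda^{-2}e^{-\lambda K}$. ∎

**Lemma 2.** *Assume the conditions of Theorem 1. For finite $H\ge A$, let*

$$G_H=\{R(H)-R(M)\le c/(2M)\ \text{ for all }M\in[A,H]\}.$$

*On $G_H$ we have $R(H)\le T\le R(H)+c/H$. For each $\kappa>0$, all large $N$ and all $H\ge A$,*

$$P(G_H^c)\le3\exp(-\kappa N/H^2).$$

*Proof.* The bounds on $T$ follow from (4) and the monotonicity of $R(\cdot)$.

Let $H_i=2^{-i}H$, and let $J$ be the first index with $H_J\le A$. The case $J=0$ is trivial. For $1\le i\le J$ we have $H_i>A/2$, and the array $h=D\wedge H_{i-1}-D\wedge H_i$ satisfies

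$$0\le h\le H_i,\qquad Eh^2\le\tau(A/2),\qquad Eh\le\tau(A/2)/H_i.$$

For large $N$, $\tau(A/2)\le\min\{c/16,\ v(c/16,1,\kappa)\}$. Lemma 1 with $r=1/H_i$ then gives

$$P\{R(H_{i-1})-R(H_i)>c/(8H_i)\}\le2\exp(-4^iy),\qquad y=\kappa N/H^2.$$

Suppose that none of these $J$ events occurs. For $M\in[H_i,H_{i-1}]$,

$$R(H)-R(M)\le\sum_{k=1}^i\frac c{8H_k}\le\frac c{4H_i}\le\frac c{2M},$$

so $G_H$ holds. If $y\ge1$, then $2\sum_{i\ge1}e^{-4^iy}\le3e^{-y}$. If $y<1$, the claimed bound exceeds one. ∎

*Proof of Theorem 1.*

(i) *Agreement with $R$.* Uniform integrability gives $\max_l\varepsilon_l^2=o_p(\sqrt N)$. Hence $R(\sqrt N)=R$ with probability tending to one. Lemma 2 with arbitrarily large $\kappa$ shows that $P(G_{\sqrt N})\to1$. Since $T\le R$ always, $P(T=R)\to1$.

(ii) *The MSE of $R$.* In vector notation $R=N^{-1}Z^T(I-W)Z$, so

$$R-\sigma^2-B=\frac1N\sum_l(\varepsilon_l^2-\sigma^2)-\frac1N\boldsymbol\varepsilon^TW\boldsymbol\varepsilon+\frac2N\boldsymbol f^T(I-W)\boldsymbol\varepsilon. \tag{9}$$

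The three terms are uncorrelated, because $W$ has zero diagonal and the entries of $(I-W)\boldsymbol f$ sum to zero. The first has variance $V/N$. The second has variance $2\sigma^4N^{-2}\sum_{j,l}w_{jl}^2\le2\sigma^4\omega/N$. The eigenvalues of $I-W$ lie in $[0,2]$, so the third has variance at most $8\sigma^2B/N$. Thus $\mathrm{MSE}(R)$ is bounded by the first four terms of (6).

(iii) *Reduction to a covariance.* Let $M_*=\sqrt N/\log N$, which exceeds $A$ for large $N$. Define

$$T_*=\min_{M_*\le M\le\infty}\{R(M)+c/M\},\qquad \Delta=R-T_*=\max_{M_*\le M\le\infty}\{\langle(D-M)^+\rangle-c/M\}.$$

Then $T\le T_*\le R$. On $G_{2M_*}$, every $M\in[A,M_*]$ satisfies

$$R(M)+c/M\ge R(2M_*)+c/(2M_*)\ge T_*,$$

so $T=T_*$ there. Lemma 2 gives $P(G_{2M_*}^c)\le3\exp(-\log^2N)$. Since $0\le T\le A+c/A$, it follows that

$$\mathrm{MSE}(T)\le\mathrm{MSE}(T_*)+O(N^{-2}).$$

By step (i), $P(\Delta>0)\le1/2$ for large $N$. The Cauchy–Schwarz inequality then gives $2(E\Delta)^2\le E\Delta^2$. As $B\ge0$ and $\Delta\ge0$,

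$$\begin{aligned}\mathrm{MSE}(R)-\mathrm{MSE}(T_*)&=E\Delta^2+2\,\mathrm{Cov}(T_*,\Delta)+2(B-E\Delta)E\Delta\\&\ge2\,\mathrm{Cov}(T_*,\Delta).\end{aligned} \tag{10}$$

(iv) *The covariance.* Both $T_*$ and $\Delta$ are nondecreasing in each $D_{jl}$. If the $D_{jl}$ were independent, the inequality of Harris (1960) would make the covariance nonnegative. We bound the effect of their dependence by resampling one error at a time, as in Chatterjee (2008).

Let $X,X',\varepsilon_1',\ldots,\varepsilon_N'$ be further independent copies of $\varepsilon$. The martingale decomposition of the covariance gives

$$\mathrm{Cov}(T_*,\Delta)=\frac12\sum_{l=1}^NE(F_lF_l'), \tag{11}$$

where

$$\begin{aligned}F_l&=T_*(\varepsilon_{<l},X,\varepsilon_{>l})-T_*(\varepsilon_{<l},X',\varepsilon_{>l}),\\ F_l'&=\Delta(\varepsilon_{<l},X,\varepsilon'_{>l})-\Delta(\varepsilon_{<l},X',\varepsilon'_{>l}).\end{aligned}$$

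Fix $l$. For $j\ne l$, put $e_j=\varepsilon_j+f_j-f_l$. Let $e_j'=e_j$ for $j<l$, and $e'_j=\varepsilon_j'+f_j-f_l$ for $j>l$. With $\bar X=(X+X')/2$, the changes in $D_{jl}$ underlying $F_l$ and $F'_l$ are

$$d_j=(X-X')(\bar X-e_j),\qquad d_j'=(X-X')(\bar X-e'_j).$$

Let $I_j$ be the indicator of $\max(|X-e'_j|,|X'-e_j'|)>\sqrt{2M_*}$.

The maps $y\mapsto y\wedge M$ and $y\mapsto(y-M)^+$ are nondecreasing and 1-Lipschitz. The second vanishes on $[0,M_*]$ when $M\ge M_*$. Bounds on increments that hold for every $M$ also hold for a minimum or maximum over $M$. Writing $y^\pm$ for positive and negative parts, we obtain

$$-\frac2N\sum_jw_{jl}d_j^-\le F_l\le\frac2N\sum_jw_{jl}d_j^+,$$

$$-\frac2N\sum_kw_{kl}(d'_k)^-I_k\le F'_l\le\frac2N\sum_kw_{kl}(d'_k)^+I_k.$$

Consequently,

$$F_lF_l'\ge-\frac4{N^2}\sum_{j,k}w_{jl}w_{kl}\,(d_jd_k')^-I_k. \tag{12}$$

The terms with $j=k<l$ vanish. In every other term, $X,X',e_j,e'_k$ are independent.

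A nonzero term requires that $I_k=1$ and that $\bar X$ lie between $e_j$ and $e'_k$. Put $a=\sqrt{M_*}/4$, and suppose also that $|e_j|\le a$ and $|e_k'|\le a$. Then $|\bar X|\le a$ and $\max(|X|,|X'|)>4a$, so both $|X|$ and $|X'|$ exceed $a$. Using $|\bar X-e|\le(1+|\bar X|)(1+|e|)$, we conclude that

$$\begin{aligned}(d_jd'_k)^-I_k\le{}&C(1+X^4+X'^4)(1+|e_j|)(1+|e_k'|)\\&\times\big[1\{|e_j|>a\}+1\{|e_k'|>a\}+1\{|X|>a,|X'|>a\}\big].\end{aligned}$$

All four variables have bounded fourth moments. By independence, the first two indicators contribute $O(a^{-3})$ to the expectation, and the third contributes $O(a^{-4})$. Now (11) and (12) give

$$\mathrm{Cov}(T_*,\Delta)\ge-CN^{-1}a^{-3}\ge-CN^{-7/4}(\log N)^{3/2}.$$

Together with steps (ii) and (iii), this proves (6). The last assertion of the theorem follows from (5). ∎

## Appendix 2: Proof of Theorem 2

**Lemma 3.** *Let $g$ be symmetric and bounded uniformly in $N$, with $Eg(u,\varepsilon)=0$ for all $u$. If $\omega\to0$ and $0<r\to0$, then for each $\eta>0$ and all large $N$,*

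$$P(|\langle g(\varepsilon_j,\varepsilon_l)\rangle|>\eta r)\le2\exp(-Nr^2).$$

*Proof.* By scaling, assume $|g|\le1$. The variables $\xi_l=\sum_{j<l}w_{jl}g(\varepsilon_j,\varepsilon_l)$ are martingale differences bounded by one. Put

$$\Xi=\sum_l\xi_l=N\langle g\rangle/2,\qquad \Lambda=\sum_lE(\xi_l^2\mid\varepsilon_{<l}).$$

Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $E\exp(2\lambda\Xi-4\lambda^2\Lambda)\le1$ for $|\lambda|\le1/2$. By the Cauchy–Schwarz inequality,

$$Ee^{\lambda\Xi}\le(Ee^{4\lambda^2\Lambda})^{1/2}.$$

Orthogonality gives $E\Lambda\le\sum_{j<l}w_{jl}^2\le N\omega$. Changing $\varepsilon_j$ changes the $l$th term of $\Lambda$ by at most $4w_{jl}$, and so changes $\Lambda$ by at most 4.

For a function $F$ of independent variables with coordinate differences bounded by $c_j$, we have $\log Ee^{\mu(F-EF)}\le\mu^2\sum c_j^2/8$ (McDiarmid 1989). Applying this to $\Lambda$ with $\mu=4\lambda^2$ yields

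$$\log Ee^{\lambda\Xi}\le2N\omega\lambda^2+16N\lambda^4.$$

Markov's inequality with $\lambda=\pm4r/\eta$ bounds the probability by $2\exp[-Nr^2\{2-o(1)\}]$. ∎

*Proof of (i).* The last two terms of (9) have variance $o(1/N)$. The first satisfies the Lindeberg condition by (C1). Since $P(T=R)\to1$, the claim follows.

*Proof of (ii).* Put $r=x/\sqrt N$. Then $r\to0$ and $rA$ is bounded. Fix a small $\eta>0$ and a constant $K\ge\max(\sup_N rA,\ c/\eta)$. Let $H=K/r$, so that $H\ge A$. The following bounds hold for large $N$.

Lemma 2 with $\kappa=K^2$ gives

$$P(|T-R(H)|>\eta r)\le3e^{-x^2}.$$

Moreover,

$$0\le\sigma^2+B-ER(H)\le\tau(H)/H\le\eta r.$$

Choose a constant $M_0$ with $2\tau(M_0)<v(\eta,K,1)$ and $2\tau(M_0)^{1/2}\le\eta$. Put $U=\langle D^0\wedge M_0\rangle$ and $h=D\wedge H-D^0\wedge M_0$. Then $|h|\le H$. The map $y\mapsto(y^2/2)\wedge M_0$ is $\sqrt{2M_0}$-Lipschitz, so

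$$\langle Eh^2\rangle\le2\tau(M_0)+8M_0B\le v(\eta,K,1).$$

Apply Lemma 1 to $h$ and combine the bounds to get

$$P\{|T-\sigma^2-B-(U-EU)|>3\eta r\}\le5e^{-x^2}. \tag{13}$$

Let $h_0(u,u')=\{(u-u')^2/2\}\wedge M_0$ and $\mu_0=Eh_0(\varepsilon_1,\varepsilon_2)$. Define

$$\phi(u)=2\{Eh_0(u,\varepsilon)-\mu_0\},\qquad g(u,u')=h_0(u,u')-\mu_0-\tfrac12\phi(u)-\tfrac12\phi(u').$$

The Hoeffding decomposition is $U-EU=\bar\phi+\langle g\rangle$, where $\bar\phi=N^{-1}\sum_l\phi(\varepsilon_l)$. Lemma 3 applies to $g$, and so

$$P(|T-\sigma^2-B-\bar\phi|>4\eta r)\le7e^{-x^2}. \tag{14}$$

Without truncation, $\phi(\varepsilon)$ would equal $\varepsilon^2-\sigma^2$. Conditioning and centering are contractions in $L^2$. Hence $V_0=E\phi(\varepsilon)^2$ satisfies

$$|V_0^{1/2}-V^{1/2}|\le2\tau(M_0)^{1/2}\le\eta.$$

It suffices to argue along subsequences on which $V$ and $V_0$ converge, and we use the same symbols for their limits. Since $\phi$ is bounded and $r\to0$, for every real $\lambda$,

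$$x^{-2}\log E\exp(\lambda x^2\bar\phi/r)=r^{-2}\log Ee^{\lambda r\phi(\varepsilon)}\to\lambda^2V_0/2.$$

By the Gärtner–Ellis theorem (Dembo & Zeitouni 1998, Theorem 2.3.6), this convergence implies

$$x^{-2}\log P(\pm\bar\phi>yr)\to-y^2/(2V_0)\qquad\text{for every }y>0.$$

By (14),

$$P\{\pm\bar\phi>(V^{1/2}+4\eta)r\}-7e^{-x^2}\le P(\pm S>x)\le P\{\pm\bar\phi>(V^{1/2}-4\eta)r\}+7e^{-x^2}.$$

The two exponents $(V^{1/2}\pm4\eta)^2/(2V_0)$ equal $1/2+O(\eta)$. For small $\eta$ they are below one, so the terms $7e^{-x^2}$ are negligible. Letting $\eta\to0$ proves (ii).

*Proof of (iii).* There is a constant $x_0$ such that, for all large $N$,

$$P(|S|>x)\le e^{-x^2/4}\qquad\text{for }x_0\le x\le\sqrt N/A.$$

Otherwise some subsequence would contradict (ii). Also $|S|\le C\sqrt NA\le CN^{3/4}$. The event $|S|>\sqrt N/A$ therefore contributes at most $CN^{3p/4}\exp(-\sqrt N/4)$ to $E|S|^p$. Thus every moment of $|S|$ is bounded in $N$, and (i) gives (iii). ∎

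## Appendix 3: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix $\eta\in(0,1)$, and let $\alpha$ range over $[\exp(-N/A^2),1/2]$. We claim that

$$\limsup_N\sup_\alpha\frac{P\{|S|>(1+\eta)z_{\alpha/2}\}}\alpha<1<\liminf_N\inf_\alpha\frac{P\{|S|>(1-\eta)z_{\alpha/2}\}}\alpha. \tag{15}$$

Each extreme value is approached along a subsequence of levels $\alpha_N$ converging to some $\alpha_0\in[0,1/2]$. If $\alpha_0>0$, the strict inequality follows from Theorem 2(i). If $\alpha_0=0$, then $z_{\alpha_N/2}^2\sim2\log(1/\alpha_N)\le2N/A^2$. Theorem 2(ii) shows that the probabilities equal $\alpha_N^{(1\pm\eta)^2+o(1)}$, so the two ratios tend to $0$ and $\infty$, respectively. This proves (15).

By (15), the upper $\alpha$ quantile of $|T-\sigma^2-B|$ is $\{1+o(1)\}q_\alpha^*$, uniformly in $\alpha$. It differs from $q_\alpha(T)$ by at most $B$, which proves (7). Since $z_{\alpha/2}\ge z_{1/4}>0$, (8) follows.

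For the interval, consider $h=(D\wedge A)^k/A$ with $k=1,2$. For large $N$ we have $|h|\le A$. Also $\langle Eh^2\rangle\to0$. This is immediate for $k=1$. For $k=2$, it follows from $Eh^2\le M^4/A^2+\tau(M)$, valid for each fixed $M$. Lemma 1 with $r=1/A$, $K=1$ and $\kappa=2$ now gives, for each $\eta'>0$ and large $N$,

$$P\{|\langle(D\wedge A)^k\rangle-E\langle(D\wedge A)^k\rangle|>\eta'\}\le2\exp(-2N/A^2).$$

The expectations are $\sigma^2+o(1)$ for $k=1$ and $V/2+2\sigma^4+o(1)$ for $k=2$. Here we use $B\to0$, $\tau(A)\to0$ and

$$E\langle D^2\rangle=E(D^0_{12})^2+O(B)=V/2+2\sigma^4+O(B).$$

It follows that, for each $\eta'>0$ and large $N$,

$$P(|\hat V-V|>\eta')\le4\exp(-2N/A^2).$$

This is $o(\alpha)$ uniformly in the range. If $B=o(N^{-1/2})$ and $\eta'$ is small enough, the noncoverage probability is therefore at most

$$P\{|S|>(1+\eta/2)z_{\alpha/2}\}+o(\alpha).$$

By (15), this is at most $\alpha$ for large $N$. ∎

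*Proof of Theorem 4.* The estimator does not depend on $f$, so take $f=0$ and $B=0$. Now $R=n^{-1}\sum_is_i^2$, where the sample variances $s_i^2$ at the design points are i.i.d. with $m\,\mathrm{Var}(s_i^2)=V_1$. Theorem 1 and the Lindeberg theorem give the conclusion of Theorem 2(i), with $V_1$ in place of $V$.

The derivation of (13) did not use $\omega\to0$, so (13) still holds. For the present weights, $U=n^{-1}\sum_iU_i$ with bounded i.i.d. summands, and $E(U_i-s_i^2)^2\le\tau(M_0)$. The Gärtner–Ellis argument thus applies directly to $U-EU$, with $V_0=m\,\mathrm{Var}(U_1)$ and $|V_0^{1/2}-V_1^{1/2}|\le\sqrt m\,\eta$. This gives the conclusion of Theorem 2(ii) with $V_1$ in place of $V$. The argument for (15) completes the proof. ∎

## Appendix 4: Proof of Theorem 5

**Lemma 4.** *Let $\alpha\to0$. Let $\mathbb P_+$ and $\mathbb P_-$ be mixtures of models with residual variances $\sigma_+^2$ and $\sigma_-^2$, respectively, where $\sigma_+^2-\sigma_-^2=2d>0$. Suppose that, for some laws $\mathbb P_c$ and some fixed $\eta\in(0,1)$,*

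$$\mathbb P_c(d\mathbb P_\pm/d\mathbb P_c\ge\alpha^{1-\eta})\to1\qquad\text{for both signs}.$$

*Then, for all large $N$, every estimator has $q_\alpha\ge d$ in at least one of these models.*

*Proof.* Suppose that $q_\alpha<d$ in all of them, and let $\mathcal E=\{\tilde\sigma^2\ge\sigma_-^2+d\}$. Then $\mathbb P_-(\mathcal E)+\mathbb P_+(\mathcal E^c)\le2\alpha$. By the hypothesis, this sum is at least $\{1-o(1)\}\alpha^{1-\eta}$, uniformly in $\mathcal E$. This is a contradiction for large $N$. ∎

*Proof of (i).* Fix $\eta\in(0,1)$ and put $t=\log(1/\alpha)$. Bounded functions are dense in $L^2(P)$. Hence there is a bounded $g$ with

$$Eg(\varepsilon)=0,\qquad Eg(\varepsilon)^2=1,\qquad a=E\{\varepsilon^2g(\varepsilon)\}\ge(1-\eta)V^{1/2}.$$

Let $\theta=(1-\eta)(2t/N)^{1/2}$ and $dQ_\pm=(1\pm\theta g)\,dP$. These laws lie in the neighborhood for large $N$. Their variances are $\sigma^2\pm\theta a-\theta^2\{E\varepsilon g(\varepsilon)\}^2$, and their values of $V$ converge to that of $P$.

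Under $P$, each log likelihood ratio $\sum_l\log\{1\pm\theta g(\varepsilon_l)\}$ has mean $-N\theta^2/2+O(N\theta^3)$ and variance $O(N\theta^2)$. Since $t\to\infty$, it equals $-(1-\eta)^2t\{1+o_p(1)\}$. Lemma 4 applies with

$$d=\theta a\ge(1-\eta)^2(2tV/N)^{1/2}.$$

As $z_{\alpha/2}\sim\sqrt{2t}$ and $\eta$ is arbitrary, (i) follows.

*Proof of (ii).* Put $\pi(a)=P(|\varepsilon|>a)$. The assumption on $P$ implies that $\pi(a)>0$ for all $a$ and that

$$\liminf_{a\to\infty}a^{-2}\log\{1/\pi(a)\}=0.$$

Let $p=3/a^2$ and $Q=(1-p)P+pP(\,\cdot\mid|\varepsilon|>a)$. The variance of $Q$ is at least

$$(1-p)\sigma^2+p(1-p)a^2=(1-p)(\sigma^2+3).$$

By convexity, the Kullback–Leibler divergence satisfies $\mathrm{KL}(Q\|P)\le p\log\{1/\pi(a)\}$. Given $\eta>0$, we can therefore fix $a$ so that the variance of $Q$ exceeds $\sigma^2+2$ and $\mathrm{KL}(Q\|P)<\eta$.

After centering, $Q$ satisfies (C1). By consistency and the law of large numbers, the event

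$$\{\tilde\sigma^2>\sigma^2+1,\ \ dQ^N/dP^N\le e^{\eta N}\}$$

has $Q^N$-probability tending to one. Thus

$$p_N=P^N(|\tilde\sigma^2-\sigma^2|>1)\ge e^{-\eta N}/2$$

for large $N$. Since $\eta$ is arbitrary, $\log(1/p_N)=o(N)$. Take $\alpha_N=p_N/2$.

*Proof of (iii).* Some diagonal entry of $\Gamma/\mathrm{tr}(\Gamma)$, say the $l$th, is at least $1/N$. Given the other errors, $\tilde\sigma^2-\sigma^2$ is a quadratic polynomial in $\varepsilon_l$ with leading coefficient at least $1/N$. The set on which it lies in $[-1,1]$ has Lebesgue measure at most $2\sqrt{2N}$.

The $t_\nu$ density is symmetric and unimodal, so this set has probability at most $P(|\varepsilon|\le\sqrt{2N})$. Hence

$$P(|\tilde\sigma^2-\sigma^2|>1)\ge P(|\varepsilon|>\sqrt{2N}).$$

This proves (iii). ∎

## Appendix 5: Proof of Theorem 6

*Upper bounds in (i) and (ii).* Take $A=\min\{N^{1/4},(N/t)^{1/2}\}$. If $t/N^{1-4s}\to\infty$, let $b\to\infty$ so slowly that $(b/N)^{2s}=o\{(t/N)^{1/2}\}$. Then (5) and (7) give $\limsup e_N(\alpha)\le1$.

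If $m\ge2$, Theorem 4 with $V=2\sigma^4$ gives $\limsup e_N(\alpha)\le\{m/(m-1)\}^{1/2}$.

*Lower bounds in (i) and (ii).* Fix $\beta\in[0,1]$ such that $I_\beta=(m-2\beta+\beta^2)/2>0$. For $0\le u\le1/2$, define a law $\mathbb P_u$ as follows. The errors are $N(0,1-u)$. The values $f(x_i)$ equal $\pm(\beta u/m)^{1/2}$, with independent fair signs. The function $f$ is linear between design points and constant on $[0,x_1]$. Every such $f$ belongs to $\mathcal H(s,L)$ if

$$2(\beta u/m)^{1/2}n^s\le L. \tag{16}$$

Let $y\in\mathbb R^m$ be the responses at one design point, and put $\zeta=m^{-1/2}\sum_jy_j$. Their log likelihood ratio with respect to $u=0$ is

$$\ell_u(y)=-\frac m2\log(1-u)-\frac{u(|y|^2+\beta)}{2(1-u)}+\log\cosh\frac{\sqrt{\beta u}\,\zeta}{1-u}.$$

For all real $v$, $|\log\cosh v-v^2/2+v^4/12|\le Cv^6$. Hence

$$\ell_u=u\psi+u^2\chi+O\{u^3(1+|y|^6)\},$$

where

$$\psi=\frac{m-|y|^2}2+\frac{\beta(\zeta^2-1)}2,\qquad \chi=\frac m4-\frac{|y|^2+\beta}2+\beta\zeta^2-\frac{\beta^2\zeta^4}{12}.$$

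Under $\mathbb P_\theta$,

$$E|y|^2=m(1-\theta)+\beta\theta,\qquad E\zeta^2=1-\theta+\beta\theta,\qquad E\zeta^4=3+O(\theta).$$

Thus $E\psi=\theta I_\beta$ and $E\chi=-I_\beta/2+O(\theta)$. For $u\in\{0,2\theta\}$, it follows that $\ell_u-\ell_\theta$ has mean $-\theta^2I_\beta/2+O(\theta^3)$ and variance $O(\theta^2)$ under $\mathbb P_\theta$.

Fix $\eta\in(0,1)$ and take $\theta=(1-\eta)\{2t/(nI_\beta)\}^{1/2}$. The responses at different design points are independent. Under $\mathbb P_\theta$ we therefore have

$$\log(d\mathbb P_u/d\mathbb P_\theta)=-(1-\eta)^2t\{1+o_p(1)\},\qquad u\in\{0,2\theta\}.$$

Lemma 4 applies with $\mathbb P_c=\mathbb P_\theta$ and $d=\theta$. In all the models involved, $q_\alpha^*\sim(4t/N)^{1/2}$. Letting $\eta\to0$, we obtain

$$\liminf e_N(\alpha)\ge\Big(\frac m{m-2\beta+\beta^2}\Big)^{1/2} \tag{17}$$

along any subsequence on which (16) holds with $u=2\{2t/(nI_\beta)\}^{1/2}$.

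For this $u$, the square of the left side of (16) is a constant multiple of $\beta I_\beta^{-1/2}(t/N^{1-4s})^{1/2}$. There are three cases.

- The value $\beta=0$ is always allowed, and gives $\liminf e_N(\alpha)\ge1$.
- If $t/N^{1-4s}$ is bounded along a subsequence, a small fixed $\beta>0$ is allowed there. The right side of (17) then exceeds one.
- If $m\ge2$ and $t/N^{1-4s}\to0$, then $\beta=1$ is allowed for large $N$.

Together with the upper bounds, these prove (i) and (ii).

*Proof of (iii).* Fix $\eta\in(0,1)$ and let $\theta=(1-\eta)[4t/\{n(m-1)\}]^{1/2}$. Under a law $\mathbb P'$, let the errors be $N(0,1-\theta)$, and let the $f(x_i)$ be i.i.d. $N(0,\theta/m)$, independent of the errors.

The averages at the design points have the same law under $\mathbb P'$ and $\mathbb P_0$. Under both laws they are independent of the $n(m-1)$ orthonormal contrasts within design points. These contrasts are i.i.d. centered normal, with variance $1-\theta$ under $\mathbb P'$ and variance $1$ under $\mathbb P_0$.

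Under $\mathbb P'$, each contrast contributes mean $\theta^2/4+O(\theta^3)$ and variance $O(\theta^2)$ to the log likelihood ratio. Therefore

$$\log(d\mathbb P'/d\mathbb P_0)=(1-\eta)^2t\{1+o_p(1)\}\qquad\text{under }\mathbb P'.$$

Since $\sqrt N\theta\to\infty$, uniform root-$N$ consistency gives $\mathbb P'\{\tilde\sigma^2<1-(1-\eta)\theta\}\to1$. A change of measure yields, for large $N$,

$$\mathbb P_0\{|\tilde\sigma^2-1|>(1-\eta)\theta\}\ge\{1-o(1)\}\alpha^{1-\eta}>\alpha.$$

Thus $q_\alpha(\tilde\sigma^2)\ge(1-\eta)\theta$ under $\mathbb P_0$. Divide by $q_\alpha^*\sim(4t/N)^{1/2}$ and let $\eta\to0$. ∎
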